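# A Complete Graphical Criterion for Posterior Intervention Effects of Confounded Causes under Monotonicity and Perfect Positive Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

For a continuous outcome with several binary causes, Luo et al. (2024) identified posterior causal effects under sequential ignorability, monotonicity and perfect positive rank. We determine how far ignorability can be dropped when the other two assumptions are kept. The causal network is known, and a specified set of causes may be arbitrarily confounded with one another and with the outcome. Every monotone response type of these causes occurs at almost every rank.

A deletion algorithm on the network leaves a set $S^*$ of parents of the outcome. The counterfactual mapping and the posterior intervention effect between two configurations of the causes are identifiable throughout this model if and only if the configurations agree on $S^*$. The main step is a counterexample for every network with nonempty $S^*$: under one observed distribution, a change of the causes in $S^*$ may raise every outcome, lower every outcome, or do nothing.

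If $S^*$ is empty and the mechanisms of the causes are independent given the outcome's rank, the posterior total, direct and indirect effects are also identifiable. Under regularity conditions and for a fixed network, the identifiable mappings can be estimated at the root-$n$ rate.

## 1 Introduction

Attribution analysis starts from an outcome that has occurred and asks which earlier exposures produced it (Pearl, 1999; Dawid et al., 2014). A physician may ask how much lower a patient's blood pressure would have been without heart disease. Heart disease cannot be randomized, and it probably shares unrecorded causes with blood pressure. Other recorded risk factors, such as an assigned diet, may be free of this problem. It is then natural to ask how many causes may be confounded, and where in the network they may lie, before the question loses its answer.

Lu et al. (2023) and Li et al. (2024) developed posterior causal effects for multiple causes of binary outcomes. Luo et al. (2024) treated a continuous outcome by combining monotonicity among the causes with the perfect positive rank assumption of Heckman et al. (1997). Bounds that avoid such cross-world assumptions were recently given by Chaoge et al. (2026) and Zhou and Sun (2026). The main results of all these papers exclude unmeasured confounding.

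The instrumental variable literature suggests that this exclusion is often unnecessary. For one confounded binary treatment, Vuong and Xu (2017) and Wüthrich (2019) identify the counterfactual mapping by matching quantiles among the compliers of Imbens and Angrist (1994). For multivalued treatments, Chernozhukov and Hansen (2005) give rank conditions, and Fusejima (2022) gives sufficient conditions based on monotonicity. Blackwell (2017) and Han (2021) study several treatments, each with its own instrument. These results give sufficient conditions and do not characterize the networks in which identification fails.

In this paper, we give a necessary and sufficient condition under monotonicity, perfect positive rank and positivity. Each unconfounded cause acts as an instrument. We repeatedly delete a parent of the outcome whenever some instrument reaches it and reaches no other remaining parent. Theorem 1 shows that the counterfactual mapping between two configurations is identifiable exactly when they agree on the parents that survive.

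Sufficiency follows by iterating the argument of Vuong and Xu (2017), in the spirit of Fusejima (2022). Our main contribution is Theorem 2, which constructs a counterexample on every network where the deletion stops early. It applies however many instruments there are, including some networks whose linear counterparts are always identified. For a family of networks with as many instruments as confounded causes, we also show that identification fails on an open set of models.

Proofs are given in the supplementary material at the end.

## 2 Notation and definitions

Let $V=\{1,\dots,p\}$ index binary causes, listed in a topological order of a known directed acyclic graph. The last node of the graph is the outcome $Y$. We code a cause as $1$ when present and $-1$ when absent. Write $\mathrm{Pa}_j$ and $\mathrm{Pa}_Y$ for the parent sets, and let
$$X_j=f_j(X_{\mathrm{Pa}_j}),\qquad Y=m(X,\epsilon).$$
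Each $f_j$ is a random response function. The function $m$ is nonrandom and depends on $x$ only through $x_{\mathrm{Pa}_Y}$. The potential outcome is $Y_x=m(x,\epsilon)$. When $m$ is strictly increasing in its second argument, the *counterfactual mapping* $\phi_{x\to x'}$ is defined by $\phi_{x\to x'}\{m(x,u)\}=m(x',u)$.

The evidence consists of $X=x$ and an event $\mathcal E=\{Y\in\mathcal B\}$, where $\mathcal B$ has positive Lebesgue measure. We condition only on evidence of positive probability. Let $X^{k,b}$ be the vector of causes when $X_k$ is set to $b$. Let $\tilde X^{k}$ be $X^{k,-1}$ with its $k$th coordinate reset to $1$. The posterior intervention, total and natural direct effects of Luo et al. (2024) are
$$
\begin{aligned}
\mathrm{PostICE}(Y_{x'}\mid x,\mathcal E)&=E(Y_{x'}-Y\mid x,\mathcal E),\\
\mathrm{PostTCE}(X_k\Rightarrow Y\mid x,\mathcal E)&=E\{m(X^{k,1},\epsilon)-m(X^{k,-1},\epsilon)\mid x,\mathcal E\},\\
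\mathrm{PostNDE}(X_k\Rightarrow Y\mid x,\mathcal E)&=E\{m(\tilde X^{k},\epsilon)-m(X^{k,-1},\epsilon)\mid x,\mathcal E\}.
\end{aligned}
$$
The natural indirect effect is $\mathrm{PostNIE}=\mathrm{PostTCE}-\mathrm{PostNDE}$.

A quantity is *identifiable* if any two models that satisfy the assumptions and generate the same law of $(X,Y)$ give it the same value. This is the global notion used for linear models by Drton et al. (2011).

## 3 Identifiability of posterior causal estimands under confounding

### 3.1 Assumptions

The causes are divided into a known set $R$ of *instruments* and a set $C=V\setminus R$ of *confounded causes*. An instrument may have parents and may itself be a parent of $Y$. A *type* is a collection $\tau=(\tau_j)_{j\in C}$ of nondecreasing functions $\tau_j:\{-1,1\}^{\mathrm{Pa}_j}\to\{-1,1\}$.

**Assumption 1 (Partial ignorability).** The collection $f_R=(f_i)_{i\in R}$ is independent of $(f_C,\epsilon)$.

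**Assumption 2 (Monotonicity).** Every $f_j$ is nondecreasing.

**Assumption 3 (Perfect positive rank).** The rank $\epsilon$ is uniform on $(0,1)$. For every $x$, the function $m(x,\cdot)$ is continuous, strictly increasing and integrable.

**Assumption 4 (Positivity).** We have $\mathrm{pr}(X=x)>0$ for every $x$, and $\mathrm{pr}(f_C=\tau\mid\epsilon)>0$ almost surely for every type $\tau$.

In its structural form, sequential ignorability makes $f_1,\dots,f_p,\epsilon$ mutually independent. Assumption 1 leaves the dependence within $(f_C,\epsilon)$ unrestricted.

Assumption 4 ensures that the instruments are relevant. The positive results below need only types in which the causes along one directed path copy their predecessors and the other confounded causes are constant. We require all types so that the counterexamples cannot be attributed to a missing subpopulation.

### 3.2 The criterion and the identification equations

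Let $\mathcal G^\circ$ be the graph obtained by removing $Y$ and all arrows into $R$. Write $\mathrm{De}(i)$ and $\mathrm{An}(i)$ for the descendants and ancestors of $i$ in $\mathcal G^\circ$, both including $i$. Call $S\subseteq\mathrm{Pa}_Y$ a *stopping set* if
$$|\mathrm{De}(i)\cap S|\ne1\quad\text{for every }i\in R.$$
The term comes from erasure decoding (Di et al., 2002). A similar rule, zero forcing, appears in the theory of network controllability (Monshizadeh et al., 2014).

**Deletion algorithm.** Start with $S=\mathrm{Pa}_Y$. While some $i\in R$ has $\mathrm{De}(i)\cap S=\{j\}$, delete $j$ from $S$. Call the final set $S^*$.

The set $S^*$ is a stopping set. A stopping set contained in the current $S$ cannot contain the deleted element. Thus $S^*$ is the largest stopping set, whatever the order of deletions.

Let $X(z)$ be the vector of causes when $X_R$ is set to $z$, and define
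$$K(x,y)=\mathrm{pr}\{X(x_R)=x,\ m(x,\epsilon)\le y\}.$$
The following is a case of the factorization of Tian and Pearl (2002).

**Lemma 1.** *Under Assumptions 1 and 4, $\mathrm{pr}(X=x,Y\le y)=\pi(x)K(x,y)$, where*
$$\pi(x)=\prod_{i\in R}\mathrm{pr}(X_i=x_i\mid X_{1:i-1}=x_{1:i-1})=\mathrm{pr}\{f_i(x_{\mathrm{Pa}_i})=x_i\text{ for all }i\in R\}.$$

Hence $K$ is identifiable. Now consider a deletion step, so that $\mathrm{De}(i)\cap S=\{j\}$. Let $w(a,b)$ be the configuration equal to $a$ on $S\setminus\{j\}$, to $b$ at $j$, and to $-1$ elsewhere. With $w=w(a,b)$, define on the range of $m(w,\cdot)$
$$G_{a,b}(y)=b\sum_{x:\,x_S=w_S}x_i\,K\{x,\phi_{w\to x}(y)\}.\tag{1}$$
This expression involves only mappings between configurations that agree on $S$.

**Lemma 2.** *Under Assumptions 1–4, the functions $G_{a,1}$ and $G_{a,-1}$ are continuous and strictly increasing with the same range, and*
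$$\phi_{w(a,-1)\to w(a,1)}=G_{a,1}^{-1}\circ G_{a,-1}.\tag{2}$$

**Theorem 1.** *Under Assumptions 1–4, the mapping $\phi_{x\to x'}$ is identifiable if and only if $x_{S^*}=x'_{S^*}$. The same condition is necessary and sufficient for the identifiability of $\mathrm{PostICE}(Y_{x'}\mid x,\mathcal E)$. When it holds, the mapping is obtained by applying (2) at each deletion step, and*
$$\mathrm{PostICE}(Y_{x'}\mid x,\mathcal E)=E\{\phi_{x\to x'}(Y)-Y\mid x,\mathcal E\}.\tag{3}$$

If $C$ is empty, each parent of $Y$ deletes itself, and we recover the identifiability of all mappings shown by Luo et al. (2024). An instrument can be used only once, so $S^*=\emptyset$ requires $|\mathrm{Pa}_Y|\le|R|$. No number of instruments is sufficient by itself.

### 3.3 Counterexamples when the criterion fails

The necessity in Theorem 1 follows from a stronger statement.

**Theorem 2.** *Suppose that $S^*\neq\emptyset$. There are an injective function $t$ on $\{-1,1\}^{S^*}$ and three models $\mathcal M_\sigma$, $\sigma\in\{-1,0,1\}$, with the following properties.*

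*(i) Each model satisfies Assumptions 1–4, has mutually independent $f_i$ for $i\in R$, and has outcome function*
$$m(x,u)=u+\sigma\,t(x_{S^*})\,u(1-u).$$

*(ii) The three models generate the same law of $(X,Y)$. Under this law, $Y$ is uniform and independent of $X$.*

*(iii) In $\mathcal M_0$, the rank $\epsilon$ is independent of all the response functions.*

In $\mathcal M_0$ the outcome is unconfounded and no cause affects it. If $x$ and $x'$ differ on $S^*$, then $Y_{x'}-Y_x$ is positive for every unit in one of the other two models and negative for every unit in the remaining one.

An instrument can detect this change of outcome function only by shifting the mean of $t(X)$ in some stratum of its non-descendants. Suppose, for illustration, that every instrument acts on two causes and that $t=x_1x_2$. If in each unit one cause responds and the other is an independent fair sign, this mean is always zero.

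The general case is harder. All types must be present, and monotonicity then forces certain joint moments to be positive. Members of $S^*$ may also be instruments or ancestors of one another. The proof gives an explicit $t$ and an explicit distribution of the causes, and shows that the latter arises from a strictly positive law on types.

The cancellation in Theorem 2 is exact, so one may suspect that failures are always exceptional. The next result shows otherwise, even when there are as many equations as unknown quantiles. Let $\lambda_u$ be the law of $f_C$ given $\epsilon=u$, and let $M_u$ be the matrix with entries $M_u(z,x_C)=\mathrm{pr}\{X_C(z)=x_C\mid\epsilon=u\}$.

**Proposition 1.** *Let $|R|=|C|=r\ge2$ and $\mathrm{Pa}_Y=C$. Let every instrument be a parent of every confounded cause, with no other arrows among the causes. There is a nonempty set of strictly positive curves $u\mapsto\lambda_u$, open in the $C^1[0,1]$ topology, on which the following hold.*

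*(i) The matrix $M_u$ is nonsingular except at two values of $u$.*

*(ii) For any model with this curve that satisfies Assumptions 1–4, another model satisfying them has the same observed law and a different $\phi_{x\to x'}$ whenever $x_C\ne x'_C$.*

For smooth $m$, the matrix $M_u$ is, up to column scaling, the Jacobian in the rank condition of Chernozhukov and Hansen (2005) at the true quantiles. Full rank at all but two quantile levels therefore does not give global identification.

### 3.4 Posterior total, direct and indirect effects

These effects also depend on how the other causes of a given unit would have responded. We identify them when confounding acts only through the outcome's rank.

**Assumption 5.** Given $\epsilon$, the functions $f_1,\dots,f_p$ are mutually independent.

With one confounded cause, Assumption 1 and mutual independence of the $f_i$, $i\in R$, imply Assumption 5.

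**Theorem 3.**

*(i) Under Assumptions 1–5, if $S^*=\emptyset$, then PostTCE, PostNDE and PostNIE are identifiable for every cause and every evidence.*

*(ii) Let $k\in S^*$, and let $x$ be the configuration in which only cause $k$ is present. Under Assumptions 1–4, the signs of $\mathrm{PostTCE}(X_k\Rightarrow Y\mid x,\mathcal E)$ and $\mathrm{PostNDE}(X_k\Rightarrow Y\mid x,\mathcal E)$ are not identifiable. If $|C|=1$, this remains true under Assumptions 1–5.*

Thus, with one confounded cause and Assumptions 1–5, all four families of estimands are identifiable if and only if $S^*=\emptyset$.

## 4 Estimation

Suppose that we observe $n$ independent copies of $(X,Y)$. Estimate $K$ by substituting empirical frequencies in Lemma 1. At each deletion step, compute $\hat G_{a,b}$ from (1) with the mappings already estimated.

Estimate (2) at $y$ by a point $y'$ in the support of $Y_{w(a,1)}$ that minimizes $|\hat G_{a,1}(y')-\hat G_{a,-1}(y)|$ to within $1/n$. Estimate the reverse mapping in the same way, and obtain the remaining mappings by composition. For one treatment, related estimators were studied by Wüthrich (2019) and Feng et al. (2020).

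**Assumption 6.** Each $m(x,\cdot)$ extends to a continuously differentiable function on $[0,1]$ with positive derivative and known range. The probabilities $\mathrm{pr}(f_C=\tau\mid\epsilon)$ are bounded away from zero.

**Theorem 4.** *Fix the network, and suppose that Assumptions 1–4 and 6 hold. If $x_{S^*}=x'_{S^*}$, then*
$$\sup_y|\hat\phi_{x\to x'}(y)-\phi_{x\to x'}(y)|=O_p(n^{-1/2}),$$
*where $y$ ranges over the support of $Y_x$. The sample analogue of (3) also has error $O_p(n^{-1/2})$.*

This is the rate that Luo et al. (2024) obtained without confounding. The models in Theorem 2 satisfy Assumption 6, so that assumption does not change the criterion.

## 5 Examples

### 5.1 Example 1: Hypertension

In the first network of Luo et al. (2024), exercise and diet are parents of heart disease. The parents of blood pressure are exercise and heart disease. Heartburn and chest pain are not ancestors of blood pressure.

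Let exercise and diet be instruments, and let the other three causes be confounded. Diet deletes heart disease, after which exercise deletes itself. Under Assumptions 1–4, all posterior intervention effects remain identifiable.

If exercise is also confounded, $S^*$ consists of exercise alone. The effect of changing heart disease at a fixed level of exercise is still identifiable. If instead we add an arrow from diet to blood pressure, each instrument reaches two parents, and $S^*$ contains all three.

### 5.2 Example 2: Developmental toxicity

In their second network, sex and dose are parents of organ pathology, and sex and pathology are parents of body weight. Pathology is not randomized, so let it be the only confounded cause. Dose deletes pathology, and sex then deletes itself.

Under Assumptions 1–5, every estimand in their analysis remains identifiable, although the identification equations change. The absence of an arrow from dose to weight now serves as an exclusion restriction and needs substantive justification.

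### 5.3 Example 3: Three overlapping instruments

Let three instruments act on the pairs $(X_1,X_2)$, $(X_2,X_3)$ and $(X_3,X_1)$ of confounded parents of $Y$. In a linear model with constant effects and positive first-stage coefficients, the first-stage determinant is a sum of two positive terms. All effects are then identified.

In the present model, $S^*=\{1,2,3\}$, and no mapping that changes a parent of $Y$ is identifiable. Removing any one of the six arrows from the instruments makes $S^*$ empty.

## 6 Discussion

Monotonicity and perfect positive rank can replace a large part of the ignorability assumption in attribution analysis. For counterfactual mappings and posterior intervention effects, the largest stopping set describes exactly which part.

Some questions remain open. The criterion concerns identifiability throughout the model, and particular distributions may identify more. Restrictions on the dependence within $(f_C,\epsilon)$ may also identify more. In particular, we have not shown that $S^*=\emptyset$ is necessary under Assumption 5 when several causes are confounded. Finally, Theorem 2 shows that signs are undetermined, but it does not give sharp bounds on the unidentified effects.

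## Supplementary material

### S1 Proofs of Lemmas 1 and 2 and of sufficiency in Theorem 1

*Proof of Lemma 1.* Fix $x$. Let $\pi_s$ be the probability that $f_j(x_{\mathrm{Pa}_j})=x_j$ for all $j\le s$ in $R$, and define $\pi'_s$ likewise for $C$. Assumption 1 gives $\mathrm{pr}(X_{1:s}=x_{1:s})=\pi_s\pi'_s$. The factor indexed by $i\in R$ in $\pi(x)$ is therefore $\pi_i/\pi_{i-1}$, and the product equals $\pi_p$.

The event that $f_j(x_{\mathrm{Pa}_j})=x_j$ for all $j\in C$ is $\{X(x_R)=x\}$. Another use of Assumption 1 gives the factorization. ∎

*Proof of Lemma 2.* Let $z^+$ and $z^-$ have $i$th coordinate $1$ and $-1$ and share the other coordinates $z_{-i}$. At $y=m\{w(a,b),u\}$, equation (1) becomes
$$b\sum_{z_{-i}}\big[\mathrm{pr}\{X_S(z^+)=(a,b),\epsilon\le u\}-\mathrm{pr}\{X_S(z^-)=(a,b),\epsilon\le u\}\big].$$
No member of $S\setminus\{j\}$ descends from $i$, and monotonicity gives $X_j(z^-)\le X_j(z^+)$. For both values of $b$, this expression therefore equals
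$$H_a(u)=\sum_{z_{-i}}\mathrm{pr}\{X_{S\setminus\{j\}}(z^+)=a,\ X_j(z^-)=-1,\ X_j(z^+)=1,\ \epsilon\le u\}.$$

The function $H_a$ is continuous. To see that it is strictly increasing, take a directed path from $i$ to $j$, which is trivial if $i=j$. The path meets $S$ only at $j$. Let the causes after $i$ on this path copy their predecessors. Let all other confounded causes be constant, with values that agree with $a$. For $z_{-i}$ agreeing with $a$, this type contributes to $H_a$, and by Assumption 4 it occurs at almost every rank.

The identity $G_{a,b}[m\{w(a,b),u\}]=H_a(u)$ now gives (2). ∎

*Sufficiency in Theorem 1.* By Assumption 4, the range of $m(x,\cdot)$ is the interior of the support of $Y$ given $X=x$, so it is identifiable.

We show by induction that $\phi_{x\to x'}$ is identifiable whenever $x$ and $x'$ agree on the current set $S$. Initially these mappings are identities. At a deletion step, Lemma 1 and the induction hypothesis identify (1), and hence (2) and its inverse. If $x$ and $x'$ both equal $a$ on $S\setminus\{j\}$, compose the mappings along
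$$x\to w(a,x_j)\to w(a,x'_j)\to x'.$$
This completes the induction. Equation (3) holds because $Y_{x'}=\phi_{x\to x'}(Y)$ on $\{X=x\}$. ∎

### S2 Two lemmas on response types

For $T\subseteq V$ and a function $g$ on $\{-1,1\}^V$, write
$$\chi_T(x)=\prod_{j\in T}x_j,\qquad \hat g(T)=2^{-p}\sum_xg(x)\chi_T(x).$$
For a type $\tau$ and a real vector $\lambda$ indexed by types, put
$$d_\tau(x)=\prod_{j\in C}\{1+x_j\tau_j(x_{\mathrm{Pa}_j})\},\qquad d_\lambda=\sum_\tau\lambda_\tau d_\tau.$$
Then $\hat d_\lambda(\emptyset)=\sum_\tau\lambda_\tau$. If $\lambda$ is the law of $f_C$, then $d_\lambda(x)=2^{|C|}\mathrm{pr}\{X(x_R)=x\}$. In that case $\hat d_\lambda(T)$ is the mean of $\chi_T(X)$ when the instruments are set to independent fair signs.

Let $\mathcal L$ be the linear span of the $d_\tau$. An instrument $i$ is *isolated in* $T$ if $\mathrm{De}(i)\cap T=\{i\}$. The first lemma is a monotone version of an argument of Evans (2018).

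**Lemma S1.** *The space $\mathcal L$ is spanned by the $\chi_T$ for which no instrument is isolated in $T$.*

*Proof.* If $i$ is isolated in $T$, then $X_{T\setminus\{i\}}(z)$ does not depend on $z_i$. Hence $\hat d_\tau(T)=0$ for every $\tau$.

Conversely, the nondecreasing functions with values $\pm1$ affinely span all real functions of $x_{\mathrm{Pa}_j}$. Indeed, they include both constants and every function $2\,\mathbb I(x_{\mathrm{Pa}_j}\ge w)-1$. Since $d_\tau$ is affine in each $\tau_j$, the space $\mathcal L$ contains $\prod_{j\in C}(1+x_jg_j)$ for arbitrary real functions $g_j$ of $x_{\mathrm{Pa}_j}$. By inclusion–exclusion, it contains $\prod_{j\in U}x_jg_j$ for every $U\subseteq C$.

Suppose that no instrument is isolated in $T$, and take $U=C\cap\mathrm{An}(T)$. Every $k\in(U\setminus T)\cup(T\cap R)$ has a child in $U$. Assign each such $k$ to one such child, and let $g_j$ be the product of the $x_k$ assigned to $j$. Then
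$$\prod_{j\in U}x_jg_j=\chi_U\,\chi_{U\setminus T}\,\chi_{T\cap R}=\chi_T.\qquad∎$$

**Lemma S2.** *Let $S$ be a nonempty stopping set. There are an injective function $t$ of $x_S$, a strictly positive probability vector $\lambda$, and a real vector $\nu$ with sum zero, such that $d_\nu=t\,d_\lambda$.*

*Proof.* It suffices to find $t$ and $\lambda$ with $t\,d_\lambda\in\mathcal L$, because subtracting a constant from $t$ then makes the sum of $\nu$ zero.

We may assume that $V=\mathrm{An}(S)$. A solution on that subgraph extends to $\mathcal G^\circ$ by taking the products of $\lambda$ and $\nu$ with a fixed strictly positive law for the remaining confounded causes.

Let $F$ be the set of sinks of $\mathcal G^\circ$, that is, its nodes without children. Then $F\subseteq S$. Also $F\subseteq C$, since a sink in $R$ would violate the stopping property. For $i\in R$, put $F_i=\mathrm{De}(i)\cap F$, which is nonempty.

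**Step 1: a base law.** Put $\theta=1/(2p)$ and $\mu_j=\theta\sum_{k\in\mathrm{Pa}_j}x_k$. When the response functions are independent, $d_\lambda$ depends only on their means. We use two laws for $f_j$ with mean $\mu_j$.

Under the *copying law*, $f_j$ copies each parent with probability $\theta$ and is otherwise a constant with a fair random sign.

The second law gives positive probability to every nondecreasing function. Let $\bar\mu_j$ be the mean of the uniform law on these functions. For small $\delta>0$, the function $g=(\mu_j-\delta\bar\mu_j)/(1-\delta)$ is nondecreasing with values in $[-1,1]$. It is the mean of $\mathrm{sign}(g-\xi)$ for $\xi$ uniform on $[-1,1]$. Mixing this law with the uniform law, with weights $1-\delta$ and $\delta$, gives the second law.

Put $q=\prod_{j\in C\setminus F}(1+x_j\mu_j)$. We will use the following fact:
$$\widehat{qg}(T)=0\quad\text{if $i$ is isolated in $T$ and $g$ involves no coordinate in }\mathrm{De}(i).\tag{4}$$
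To verify it, average $qg\chi_T$ over the coordinates in $\mathrm{De}(i)\setminus\{i\}$ in reverse topological order. What remains is $x_i$ times a function free of $x_i$.

**Step 2: the construction.** For $e\in F$, let
$$\alpha_e=c_e+\sum_{l\in S\cap\mathrm{An}(e),\ l\ne e}c_{el}\,x_l,$$
where all the coefficients $c_e$ and $c_{el}$ are distinct powers of two. For $e\in J\subseteq F$, let
$$R(e,J)=\{i\in R:\ F_i\cap J=\{e\},\ |F_i|\ge2\},\qquad \rho_J=\prod_{e\in J}\ \sum_{i\in R(e,J)}x_i,$$
with $\rho_\emptyset=1$. None of $q$, $\alpha_e$ and $\rho_J$ involves a sink. For small $\eta>0$, define
$$t=\prod_{e\in F}(x_e-\eta\alpha_e),\qquad d=q\sum_{J\subseteq F}\eta^{|J|}\chi_J\,\rho_J\prod_{e\in F\setminus J}(1+\eta x_e\alpha_e).\tag{5}$$

We have $|t|=1-\eta\sum_ex_e\alpha_e+O(\eta^2)$. By the choice of coefficients, the sum $\sum_e x_e\alpha_e$ determines every $x_e$ and every product $x_ex_l$ appearing in it. Each member of $S$ is an ancestor of a sink, so the sum determines $x_S$. Hence $t$ is injective for small $\eta$.

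**Step 3: $td\in\mathcal L$.** Multiplying the expressions in (5) gives
$$td=q\sum_{J\subseteq F}\eta^{|J|}\rho_J\prod_{e\in J}(1-\eta x_e\alpha_e)\prod_{e\in F\setminus J}x_e(1-\eta^2\alpha_e^2).$$
Let $i$ be isolated in $T$. Since $T\cap F_i=\emptyset$, we may compute $\widehat{td}(T)$ by first averaging $td$ over $x_{F_i}$. This removes the terms with $F_i\not\subseteq J$. In the remaining terms it replaces the factors indexed by $e\in F_i$ with $1$.

The factors indexed by $e\notin F_i$ involve only ancestors of $e$, and none of these lies in $\mathrm{De}(i)$. Moreover, $F_i\subseteq J$ implies that $i$ belongs to no $R(e,J)$, so $\rho_J$ does not involve $x_i$. By (4), $\widehat{td}(T)=0$. Lemma S1 gives $td\in\mathcal L$.

**Step 4: reduction of positivity to a claim.** It remains to show that $d=d_\lambda$ for a strictly positive probability vector $\lambda$. Expanding (5) gives
$$d=\sum_{J\subseteq F}\eta^{|J|}g_J,\qquad g_J=\chi_J\,q\sum_{J'\subseteq J}\rho_{J'}\prod_{e\in J\setminus J'}\alpha_e.$$
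In particular, $\hat d(\emptyset)=\hat q(\emptyset)=1$, so any representing vector has sum one.

Let $\mathcal T_J$ be the set of types in which all sinks outside $J$ have constant response functions. Let $\mathcal L_J$ be the span of the corresponding $d_\tau$.

*Claim.* For each $J$, there is a vector $\lambda^J$, strictly positive on $\mathcal T_J$ and zero elsewhere, such that
$$g_J-d_{\lambda^J}\in\sum_{e\in J}\mathcal L_{J\setminus\{e\}}.$$

Assume the claim. Write this difference as $d_{\nu^J}$, with $\nu^J$ supported on $\bigcup_{e\in J}\mathcal T_{J\setminus\{e\}}$. Neither $\lambda^J$ nor $\nu^J$ depends on $\eta$. Put $\lambda=\sum_J\eta^{|J|}(\lambda^J+\nu^J)$, so that $d=d_\lambda$.

Let $J_0$ be the set of sinks that are nonconstant under a type $\tau$. Then $\nu^J_\tau\ne0$ requires $|J|>|J_0|$. Hence
$$\lambda_\tau\ge\eta^{|J_0|}\lambda^{J_0}_\tau-O(\eta^{|J_0|+1})>0$$
for small $\eta$, as required.

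**Step 5: proof of the claim.** For $J=\emptyset$ we have $g_J=q$, and Step 1 proves the claim. Fix $J\ne\emptyset$, and let $I_J$ be the set of tuples $\iota=(i_e)_{e\in J}$ of instruments with $F_{i_e}\cap J=\{e\}$. We use two kinds of law on $\mathcal T_J$. In both, the sinks outside $J$ are independent fair constants.

- The function $B=q\prod_{e\in J}(1+x_e\mu_e)$ equals $d_{\lambda'}$ for a law $\lambda'$ that is strictly positive on $\mathcal T_J$, by Step 1.
- For $\iota\in I_J$, choose a directed path from $i_e$ to $e$ for each $e\in J$. These paths are disjoint, because $i_e$ is an ancestor of no other member of $J$. Let the confounded causes on these paths copy their predecessors, and let the other causes in $C\setminus F$ follow independent copying laws. Denote by $B_\iota$ the function $d_{\lambda'}$ of this law.

Call a set $T$ *critical* if $T\cap F=J$ and, for each $e\in J$, there is an instrument $i_e$ with $\mathrm{De}(i_e)\cap T=\{i_e,e\}$. Fix a critical $T$ and such a tuple $\iota=(i_e)$, which belongs to $I_J$. Put $T_0=T\setminus(J\cup\{i_e:e\in J\})$.

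Generate the non-sink causes from fair instruments and independent copying laws. Following the copies backwards, each cause equals its *source*, which is an instrument or a fair constant. Let $\beta(i,k)$ be the probability that $k$ has source $i$. It is positive exactly when $k\in\mathrm{De}(i)$. Put $\gamma=E\chi_{T_0}(X)$. For any proper ancestors $k_e$ of the sinks $e\in J$, we have
$$E\Big\{\chi_{T\setminus J}(X)\prod_{e\in J}X_{k_e}\Big\}=\gamma\prod_{e\in J}\beta(i_e,k_e).\tag{6}$$

To prove (6), note that the only factors that can have source $i_e$ are $X_{i_e}$ and $X_{k_e}$. Given the copying choices, the expectation is therefore zero unless $k_e$ has source $i_e$ for every $e$. The event for $e$ depends only on choices in $\Pi_e=\mathrm{De}(i_e)\cap\mathrm{An}(e)$. The sets $\Pi_e$ are disjoint from one another and from $\mathrm{An}(T_0)$. On the intersection of these events, the integrand is $\chi_{T_0}(X)$. Independence gives (6). The same argument shows that the expectation is zero if some $X_{k_e}$ is replaced by a constant.

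Expanding $g_J$ and $B$ and applying (6), we obtain $\hat g_J(T)=\gamma\,\Gamma(\iota)$ and $\hat B(T)=\gamma\,\Gamma_0(\iota)$, where
$$\Gamma(\iota)=\sum_{J'\subseteq J}\ \prod_{e\in J'}\mathbb I\{i_e\in R(e,J')\}\prod_{e\in J\setminus J'}\sum_lc_{el}\,\beta(i_e,l),$$
$$\Gamma_0(\iota)=\prod_{e\in J}\theta\sum_{k\in\mathrm{Pa}_e}\beta(i_e,k).$$
For $\iota'\in I_J$, we also have $\hat B_{\iota'}(T)=\gamma\,\mathbb I(\iota'=\iota)$. If $i'_e\ne i_e$ for some $e$, then exactly one factor of $\chi_T(X)$ has source $i_e$, and the mean is zero. If $\iota'=\iota$, the product reduces to $\chi_{T_0}(X)$, and the chosen paths avoid $\mathrm{An}(T_0)$.

The stopping property gives $\Gamma(\iota)>0$ for every $\iota\in I_J$. All terms of the sum are nonnegative, so consider the one with $J'=\{e\in J:|F_{i_e}|\ge2\}$. For $e\in J'$ we have $i_e\in R(e,J')$. For $e\in J\setminus J'$ we have $F_{i_e}=\{e\}$. Since $S$ is a stopping set, $\mathrm{De}(i_e)\cap S$ contains some $l\ne e$. The only sink that can descend from $l$ is $e$, so $l$ is a proper ancestor of $e$. Thus $c_{el}\,\beta(i_e,l)>0$, and this term is positive.

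Choose $\delta>0$ with $\delta\Gamma_0(\iota)\le\Gamma(\iota)$ for all $\iota\in I_J$. Combine the laws above to define $\lambda^J$, so that
$$d_{\lambda^J}=\delta B+\sum_{\iota\in I_J}\{\Gamma(\iota)-\delta\Gamma_0(\iota)\}B_\iota.$$
This vector is strictly positive on $\mathcal T_J$ and zero elsewhere. Put $h=g_J-d_{\lambda^J}$. Then $\hat h(T)=0$ in each of three cases.

1. The set $T$ is critical. This follows from the preceding calculations.
2. We have $T\cap F\not\subseteq J$. The function $h$ involves no sink outside $J$.
3. Some instrument $i$ is isolated in $T$. Lemma S1 covers $d_{\lambda^J}$. The coefficient $\hat g_J(T)$ vanishes unless $T\cap F=J$. If $T\cap F=J$, then $F_i\cap J=\emptyset$, and (4) applies.

For any other $T$, there is an $e\in J$ such that every instrument in $T$ has a proper descendant in $T$ other than $e$. Delete the arrows into all sinks outside $J\setminus\{e\}$. No instrument is isolated in $T$ in the resulting graph, whose types form $\mathcal T_{J\setminus\{e\}}$. Lemma S1 for that graph gives $\chi_T\in\mathcal L_{J\setminus\{e\}}$. Expanding $h$ in the basis $(\chi_T)$ proves the claim and the lemma. ∎

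### S3 Proofs of Theorem 2 and of necessity in Theorem 1

Apply Lemma S2 to $S^*$. Multiply $t$ and $\nu$ by a small positive constant so that $|t|<1$ and $|\nu_\tau|<\lambda_\tau$ for all $\tau$.

In $\mathcal M_\sigma$, let the $f_i$, $i\in R$, be independent of one another and of $(f_C,\epsilon)$, each uniform on the nondecreasing functions. Let $\epsilon$ be uniform, and set
$$\mathrm{pr}(f_C=\tau\mid\epsilon=u)=\lambda_\tau+\sigma(1-2u)\nu_\tau,\qquad m(x,u)=u+\sigma t(x_{S^*})u(1-u).$$
Assumptions 1–4 and 6 hold, and so does (iii). Since $d_\nu=t\,d_\lambda$,
$$K\{x,m(x,u)\}=2^{-|C|}d_\lambda(x)\int_0^u\{1+\sigma t(x_{S^*})(1-2v)\}\,dv=2^{-|C|}d_\lambda(x)\,m(x,u).$$
Each $m(x,\cdot)$ maps $(0,1)$ onto itself. Hence $K(x,y)=2^{-|C|}d_\lambda(x)\,y$ for $y\in(0,1)$ in all three models. Lemma 1 gives (ii), which proves Theorem 2.

If $x_{S^*}\ne x'_{S^*}$, then
$$Y_{x'}-Y_x=\sigma\{t(x'_{S^*})-t(x_{S^*})\}\,\epsilon(1-\epsilon)$$
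has three different signs in the three models. So the mapping is not identifiable. After adding to $Y$ a constant that gives $\mathcal E$ positive probability, the same models show that PostICE is not identifiable. ∎

### S4 Proof of Proposition 1

Index columns by $x=x_C$, and put $N=2^r$. By Lemma S1, the linear map from type vectors to $N\times N$ matrices is onto the matrices with equal row sums. The image $\mathcal O$ of the strictly positive laws is therefore open among the matrices with unit row sums. Near each point of $\mathcal O$, an affine right inverse returns strictly positive laws.

Lemma S2 gives $M\in\mathcal O$ and a vector $t$ with distinct entries such that $Mt=0$. Perturbing $M$ subject to $M\mathbf 1=\mathbf 1$ and $Mt=0$, we may assume that it has rank $N-1$. Let $\ell\neq0$ be a left null vector. Then $M$ maps $t^\perp$ bijectively onto $\ell^\perp$.

Write $t^2=(t_x^2)_x$. The vectors $\mathbf 1,t,t^2$ are linearly independent. Choose $a$ orthogonal to $\mathbf 1$ and $t$ with $a^\top t^2=1$, and $a'$ orthogonal to $\mathbf 1$ with $a'^\top t=1$. Fix a small $c>0$ so that the curve
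$$M^0_u=M+cu\,\ell a^\top,\qquad 0\le u\le1,$$
stays in the domain of the right inverse at $M$. Each $M^0_u$ has kernel spanned by $t$.

For a $C^1$ curve $M_u$ near $M^0_u$, for $v\in[1/4,3/4]$, and for small $(s,h)\in\mathbb R\times t^\perp$, define
$$\Phi(v,s,h)=\sum_x(t_x+h_x)\int_0^1M_{v+\xi s(t_x+h_x)}(\cdot,x)\,d\xi\in\mathbb R^N.$$
For the curve $M^0$, we have $\Phi(v,0,0)=0$. The derivative in $(s,h)$ at this point is $(s,h)\mapsto cs\ell/2+M^0_vh$. It is invertible because $M^0_vh-Mh$ is a multiple of $\ell$.

The implicit function theorem applies uniformly in $v$. For every curve sufficiently close to $M^0$ in $C^1$, the equation $\Phi=0$ has a solution $\{s(v),h(v)\}$ that is unique in a fixed neighbourhood of zero. Its $C^1$ norm tends to zero as the curve approaches $M^0$.

We have $\Phi(v,0,h)=M_v(t+h)$, and any null vector of $M_v$ is close to the line through $t$. By uniqueness, $s(v)=0$ if and only if $M_v$ is singular.

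Now take
$$M^1_u=M^0_u+\delta(u-1/3)(u-2/3)\,\ell a'^\top$$
with $\delta>0$ small. With respect to the decompositions $\mathbb Rt\oplus t^\perp$ and $\mathbb R\ell\oplus\ell^\perp$, this matrix is block triangular. Its determinant is a nonzero constant times $(u-1/3)(u-2/3)$. Every curve in a small $C^1$ neighbourhood of $M^1$ is therefore singular at exactly two points $u_1<u_2$, both in $(1/4,3/4)$. The strictly positive curves $\lambda_u$ that map into this neighbourhood form a nonempty open set. This proves (i).

For such a curve, put $\psi_x(v)=v+s(v)\{t_x+h_x(v)\}$ on $[u_1,u_2]$, and $\psi_x(v)=v$ elsewhere. Each $\psi_x$ is continuous and piecewise $C^1$, with derivative close to $1$. For $v\in(u_1,u_2)$, the values $\psi_x(v)$ are distinct. The equation $s\Phi=0$ gives
$$\sum_x\int_0^{\psi_x(v)}M_u(z,x)\,du=v\qquad\text{for all }z\text{ and }v.$$

Thus, except at $u_1$ and $u_2$, the matrix $\tilde M_v(z,x)=\psi_x'(v)M_{\psi_x(v)}(z,x)$ has unit row sums. It is close to $M^0_v$, so the right inverse gives a strictly positive law $\tilde\lambda_v$.

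Consider the model with type laws $\tilde\lambda_v$, outcome function $\tilde m(x,v)=m\{x,\psi_x(v)\}$ and the original law of $f_R$. A change of variables shows that it has the original $K$, and hence the original observed law. Its mapping sends $m\{x,\psi_x(v)\}$ to $m\{x',\psi_{x'}(v)\}$, whereas the original mapping sends it to $m\{x',\psi_x(v)\}$. These differ for $v\in(u_1,u_2)$, which proves (ii). ∎

### S5 Proof of Theorem 3

(i) Fix any configuration $x^0$. By Theorem 1, $m(x^0,\epsilon)=\phi_{X\to x^0}(Y)$ is a known function of $(X,Y)$. Its quantile function is $m(x^0,\cdot)$. Hence $m$ is identifiable, and $\epsilon$ is a known function of $(X,Y)$. Assumptions 4 and 5 then identify, for almost every $u$,
$$r_j(w,u)=\mathrm{pr}\{f_j(w)=1\mid\epsilon=u\}=\mathrm{pr}(X_j=1\mid X_{\mathrm{Pa}_j}=w,\epsilon=u).$$

We now use the argument of Lu et al. (2023) conditionally on $\epsilon$. Given $X=x$ and $\epsilon=u$, the $f_j$ remain independent, each being conditioned on $f_j(x_{\mathrm{Pa}_j})=x_j$.

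Suppose that $x_k=1$. Then $X^{k,1}=x$ and $X^{k,-1}\le x$. Given its preceding coordinates, with parent values $w$, coordinate $j\ne k$ of $X^{k,-1}$ equals $1$ with probability
$$\mathbb I(x_j=1)\,r_j(w,u)\big/r_j(x_{\mathrm{Pa}_j},u).$$
If $x_k=-1$, then $X^{k,-1}=x$, and the corresponding coordinate of $X^{k,1}$ equals $-1$ with probability
$$\mathbb I(x_j=-1)\,\{1-r_j(w,u)\}\big/\{1-r_j(x_{\mathrm{Pa}_j},u)\}.$$
The law of $(X^{k,1},X^{k,-1},\tilde X^k,\epsilon)$ given the evidence is therefore identifiable, and so are the three estimands.

(ii) Given $X=x$, monotonicity implies that $X^{k,-1}$ is the configuration $x'$ with all causes absent. Hence $\tilde X^k=X^{k,1}=x$, and both estimands equal $-\mathrm{PostICE}(Y_{x'}\mid x,\mathcal E)$. By Section S3, they have different signs in the three models of Theorem 2. If $|C|=1$, these models satisfy Assumption 5. ∎

### S6 Proof of Theorem 4

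The Dvoretzky–Kiefer–Wolfowitz inequality and Lemma 1 give $\sup|\hat K-K|=O_p(n^{-1/2})$. Under Assumption 6, all the functions $K(x,\cdot)$ and $\phi_{x\to x'}$ are Lipschitz.

Suppose that the mappings available before a deletion step have uniform error $O_p(n^{-1/2})$. Then (1) gives
$$\Delta=\max_{a,b}\sup_y|\hat G_{a,b}(y)-G_{a,b}(y)|=O_p(n^{-1/2}).$$
Write $\phi$ for the mapping in (2). Comparing the approximate minimizer $\hat\phi(y)$ with $\phi(y)$ gives
$$|G_{a,1}\{\hat\phi(y)\}-G_{a,1}\{\phi(y)\}|\le4\Delta+1/n.$$
By Assumption 6 and the proof of Lemma 2, the slope of $G_{a,1}$ is bounded away from zero. So $\hat\phi$ has uniform error $O_p(n^{-1/2})$, and the same argument applies to the reverse mapping.

Composition preserves this rate because the true mappings are Lipschitz. There are at most $p$ steps, which proves the first assertion. The second follows from the first and the central limit theorem. ∎
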